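# Sharp Uniform Large Deviations for Local Sampling on a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Manifold learning algorithms work with the sample points in small balls, so they need all these balls to be well populated at once. We determine the probability that some ball centered on a $q$-dimensional manifold contains too few points. Our upper and lower bounds agree up to a factor $C^q$, where $C$ depends only on the local oscillation of the density. They hold for every sample size, every Borel set of centers and every threshold, which may vary with the center. The probability may be arbitrarily small, the density may be discontinuous, and its support may have a boundary. We deduce a version of the uniform large deviation theorem of Yanovich (2016) with the optimal exponent and the optimal polynomial prefactor, free of the ambient dimension and of any upper bound on the density. We also locate the transition from failure to success uniformly in $q$.

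**Keywords:** Manifold Learning, Large Deviations, Multiple Coverage, Finite-Sample Bounds

## Introduction

High-dimensional data are often modeled as a sample $X_1,\dots,X_N$ from a manifold $\mathbb X\subset\mathbb R^p$ of smaller dimension $q$. Methods built on this model use the sample points within distance $\varepsilon$ of a point $x$. Their number $N_\varepsilon(x)$ is binomial, so its behavior at one point is classical. It is harder to control at all points simultaneously.

Yanovich (2016, Theorem 5) considered a density between $p_{\min}$ and $p_{\max}$ and centers away from the boundary. His bound is

$$P\Big(\inf_x\frac{N_\varepsilon(x)}{NV_q\varepsilon^q}\le p_{\min}(1-z)-O(\varepsilon^2)\Big)\le\Big(\frac{6a\sqrt p}{\varepsilon}\Big)^p\exp\Big(-\frac{4z^2NV_q\varepsilon^qp_{\min}^2}{9p_{\max}}\Big),\tag{1}$$

where $V_q$ is the volume of the unit ball in $\mathbb R^q$ and $a$ is the edge of a cube containing $\mathbb X$.

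Finite-sample upper bounds in terms of the intrinsic dimension follow from nets and union bounds (Niyogi *et al*., 2008; Aamari and Levrard, 2019), or from concentration of empirical processes (Giné and Koltchinskii, 2006). These methods give the right order of the sample size, but not of the probability. Talagrand (1994) obtained optimal polynomial prefactors in worst-case upper bounds for empirical processes.

More precise results are asymptotic. For uniform samples in fixed dimension, Janson (1986) found the limit law for covering a closed manifold a fixed number of times. Penrose (2023) and Penrose and Yang (2025) treated boundaries, and proved strong laws for growing multiplicity and continuous densities. Chan (2009) found exact upper tail asymptotics for moving sums of a homogeneous Poisson field. As the dimension grows, Bukh *et al*. (2025) found the first-order threshold for covering a flat torus once.

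This paper gives matching upper and lower bounds for the probability itself, with no limit taken. To our knowledge, such bounds were not available for general thresholds and densities, even in fixed dimension.

Section Results Description explains the bounds informally. The assumptions are in Section Data Model and the theorems are in Section Main Results. Section Some Definitions and Lemmas collects the tools for Section Proof of Main Theorems. After the Conclusion, Appendices A and B prove the geometric and probabilistic lemmas.

## Neighborhoods in Manifold Learning

A typical algorithm forms neighborhoods, fits a local model in each, and aligns the local models. Different tasks place different demands on the first step. Recovering topology requires nonempty neighborhoods (Niyogi *et al*., 2008). Fitting a tangent plane requires more than $q$ points, and local averaging requires a fixed fraction of the expected count. Extending the result to new points requires the same at centers outside the sample.

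Each demand has the form $N_\varepsilon(x)>k(x)$ for all $x$ in a set $\mathbb A$. We study the probability that it fails.

## Results Description

Say that a center has *level* $j$ if its own failure probability is about $e^{-j}$. Theorem 1 shows that the centers of level $j$ behave like a finite net of mesh

$$\delta_j=\frac{\varepsilon\sqrt q}{q+j}.$$

Up to a factor $C^q$, the continuum adds nothing to these nets, and the union bound over them loses nothing. The same mesh works for empty balls, for small relative deficits, and for everything in between. Theorem 2 evaluates the bound in the setting of (1). Theorem 3 finds the critical level.

For the upper bound, we condition on one count in each small cell and apply chaining to the others. This scheme is due to Talagrand (1994). We end the chain with a bound on the chance that several points leave a ball together when its center moves. Long (2003) removed a logarithmic loss in a related problem on half-spaces.

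For the lower bound, we use a second moment over a net, in the tradition of Pickands (1969) and the clumping heuristic of Aldous (1989). Bukh *et al*. (2025) use such an argument, and the scale $\varepsilon/\sqrt q$, for empty balls. Our correlation bound is of the hypercontractive type studied by Ahlswede and Gács (1976), and we prove it directly.

## Data Model

Assumptions M1, M2, P1 and S1 hold throughout.

**M1.** $\mathbb X\subset\mathbb R^p$ is a bounded embedded $C^2$ submanifold of dimension $q\ge1$. It need not be closed, and we put $\partial\mathbb X=\overline{\mathbb X}\setminus\mathbb X$.

Write $V$ for the Riemannian volume, $T_x$ for the tangent space and $\Pi_x$ for the orthogonal projector onto $T_x$.

**M2.** For some $\tau>0$ and all $x,y\in\mathbb X$, we have $|(I-\Pi_x)(y-x)|\le|y-x|^2/(2\tau)$.

**P1.** $0<\eta:=\varepsilon/\tau\le1/(8\sqrt q)$.

*Note 1.* M2 holds when $\overline{\mathbb X}$ has reach at least $\tau$, that is, condition number at most $1/\tau$ (Federer, 1959, Theorem 4.18). No relation between $N$ and $\varepsilon$ is assumed.

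Put
$$B_x=\{y\in\mathbb X:|y-x|<\varepsilon\},\qquad \mathbb X_\varepsilon=\{x\in\mathbb X:\operatorname{dist}(x,\partial\mathbb X)\ge\varepsilon\}.$$

**S1.** $X_1,\dots,X_N$ are i.i.d. with a law $\mu$ that has a Borel density $p_\mu$ on $\mathbb X$. We allow $\mu(\mathbb X)<1$; the remaining mass represents discarded observations.

Let $\#B$ be the number of sample points in $B$, and set
$$N_\varepsilon(x)=\#B_x,\qquad m_x=\mu(B_x),\qquad\lambda_x=Nm_x,\qquad\bar p_x=m_x/V(B_x).$$
Fix a Borel set of centers $\mathbb A\subset\mathbb X_\varepsilon$ and a number $\kappa\ge1$.

**S2.** For each $x\in\mathbb A$, we have $0<m_x\le1/2$ and $p_\mu\le\kappa\bar p_x$ on $B_x$.

**S3.** For each $x\in\mathbb A$ there is a unit vector $n_x\in T_x$ with the following property. If $y\in\mathbb A$ and $B_y\cap B_x\ne\emptyset$, then $p_\mu\ge\bar p_y/\kappa$ on the cap
$$\{w\in B_y:\langle w-y,n_x\rangle\ge\varepsilon/(8\sqrt q)\}.$$

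*Note 2.* If $0<p_{\min}\le p_\mu\le p_{\max}$ on $\mathbb X$ and all $m_x\le1/2$, then S2 and S3 hold with $\kappa=p_{\max}/p_{\min}$ and any $n_x$.

The caps allow for boundaries. Suppose these density bounds hold on a compact domain $\mathbb A\subset\mathbb X$ with $C^1$ boundary, and $p_\mu=0$ elsewhere. Near the boundary, take $n_x$ along the inward gradient of a defining function. For small $\varepsilon$, a first-order expansion shows that $\mathbb A$ contains the caps and at least a third of the volume of each $B_x$, $x\in\mathbb A$. So S2 and S3 then hold with $\kappa=3p_{\max}/p_{\min}$, including at centers on the boundary.

## Main Results

Let $k:\mathbb A\to\{0,1,2,\dots\}$ be Borel. Define
$$E_x=\{N_\varepsilon(x)\le k(x)\},\qquad\pi_x=P(E_x),\qquad\mathcal P=P\Big(\bigcup_{x\in\mathbb A}E_x\Big).$$
Such unions are analytic sets, so they are measurable for the completed measure.

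Let $M(A,\delta)$ be the largest number of points of $A$ at mutual Euclidean distances at least $\delta$. Put
$$\mathbb A_j=\{x\in\mathbb A:e^{-j-1}<\pi_x\le e^{-j}\},\qquad\Lambda=\sum_{j\ge0}e^{-j}M\Big(\mathbb A_j,\frac{\varepsilon\sqrt q}{q+j}\Big).$$
Under S2 the sum is finite, since $\pi_x\ge2^{-N}$.

**Theorem 1 (two-sided uniform large deviation).** *There is a constant $C$, depending only on $\kappa$, such that under S2 and S3*
$$C^{-q}\min\{1,\Lambda\}\le\mathcal P\le C^q\Lambda.$$
*The upper bound does not require S3.*

**Theorem 2 (explicit form).** *Suppose $p_\mu\ge p_{\min}>0$ on $\mathbb X$ and $p_{\min}V_q\varepsilon^q\le1/4$. Let $0<m\le\inf_{x\in\mathbb X_\varepsilon}p_{\min}V(B_x)$; the value $m=e^{-5q\eta^2}p_{\min}V_q\varepsilon^q$ is always admissible. For $0\le z\le1$, put $\lambda=Nm$ and*
$$\Phi=\frac1{p_{\min}V_q\varepsilon^q}\Big(\frac{q+z^2\lambda}{\sqrt q}\Big)^qP\big(\mathrm{Bin}(N,m)\le(1-z)\lambda\big).$$
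*Then, with an absolute constant $C$,*
$$P\Big(\inf_{x\in\mathbb X_\varepsilon}N_\varepsilon(x)\le(1-z)\lambda\Big)\le C^q\,\Phi.\tag{2}$$
*If $\partial\mathbb X=\emptyset$, $p_\mu\equiv p_{\min}=1/V(\mathbb X)$ and $m_x\equiv m$, as for the uniform law on a sphere, then the left side of (2) is at least $C^{-q}\min\{1,\Phi\}$.*

*Note 3.* The binomial probability in $\Phi$ is at most $e^{-\lambda h(z)}$, where
$$h(z)=z+(1-z)\log(1-z)\ge z^2/2.$$
For the admissible value of $m$, the threshold in (2) has the same form as in (1). The exponent is larger even when $p_{\max}=p_{\min}$, because $e^{-5/64}/2>4/9$. The quantities $p$, $a$ and $p_{\max}$ no longer appear. By the last assertion of the theorem, only the value of $C$ can be improved when $\Phi\le1$.

Yanovich defines interior centers through the exponential map. Appendix A shows that his centers belong to $\mathbb X_{\varepsilon'}$ with $\varepsilon'=(1-\eta^2/6)\varepsilon$. Since $N_\varepsilon\ge N_{\varepsilon'}$, Theorem 2 at radius $\varepsilon'$ covers them.

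**Theorem 3 (critical level).** *Assume $\partial\mathbb X=\emptyset$, $\mathbb A=\mathbb X$, S2, S3 and $\varepsilon\le\tau/(32\sqrt q)$. Put*
$$W=\frac{V(\mathbb X)}{V_q\varepsilon^q},\qquad H=\log W+\frac q2\log q,\qquad\ell_*=H+q\log\Big(1+\frac Hq\Big).$$
*There is $C=C(\kappa)$ such that for all $t\ge0$:*

*(a) if $\pi_x\le e^{-\ell_*-t}$ for all $x$, then $\mathcal P\le C^qe^{-t/2}$;*

*(b) if $\pi_x\ge e^{-\ell_*+t}$ for all $x$, then $1-\mathcal P\le\exp\big(-C^{-q}\min\{W,e^{t/2}\}\big)$.*

*Note 4.* Lemma 1 below gives $W\ge\frac12(8\sqrt q\,\eta)^{-q}$. So once $\sqrt q\,\eta$ is a small enough constant, the transition occurs within $O(q)$ of the level $\ell_*$, whatever the thresholds are.

## Some Definitions and Lemmas

From now on $C$ and $c$ are positive constants that depend only on $\kappa$ and may change from line to line. We use the rescaled distance and mesh
$$d(x,y)=\frac{\sqrt q\,|x-y|}{\varepsilon},\qquad\rho_j=\frac q{q+j}.$$

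### Local Linearization

**Lemma 1.** *Let $x\in\mathbb X_\varepsilon$.*

*(a) For $y\in B_x$, we have $\|\Pi_y-\Pi_x\|\le2|y-x|/\tau$.*

*(b) Write $y\in B_x\setminus\{x\}$ as $x+t\xi+\varphi$, where $t>0$, $\xi\in T_x$, $|\xi|=1$ and $\varphi\perp T_x$. Put $r=|y-x|$. Then $|\varphi|\le\eta r/2$ and $1-\eta^2/4\le t/r\le1$. The map $y\mapsto r\xi$, with $x\mapsto0$, is a bijection from $B_x$ onto the open $\varepsilon$-ball of $T_x$. It carries $V$ to a measure with Lebesgue density between $e^{-5q\eta^2}$ and $e^{5q\eta^2}\le\sqrt2$.*

### Finite Nets

For $x\in\mathbb X_\varepsilon$ let $U_x=\{y\in\mathbb X_\varepsilon:B_y\cap B_x\neq\emptyset\}$. This set contains every $y\in\mathbb X_\varepsilon$ with $d(x,y)<1$.

**Lemma 2.** *(a) A subset of $U_x\cap\{d(x,\cdot)\le R\}$ with mutual $d$-distances at least $\rho$ has at most $(1+4R/\rho)^q$ points.*

*(b) For Borel $A\subset\mathbb X_\varepsilon$ and $0<\delta\le\varepsilon$,*
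$$\frac{V(A)}{2V_q\delta^q}\le M(A,\delta)\le\frac{2^{q+1}V(\mathbb X)}{V_q\delta^q}.$$

### Overlaps of Neighborhoods

**Lemma 3.** *Assume S2 and let $x\in\mathbb A$.*

*(a) For $y\in\mathbb X$ with $d=d(x,y)>0$,*
$$\mu(B_x\setminus B_y)\le8\kappa d\,m_x,\qquad\mu(B_x\cap B_y)\le16\kappa m_x/d.$$

*(b) For $0<\rho\le1$ and every integer $i\ge1$,*
$$\mu^{\otimes i}\Big(\bigcup_{y\in\mathbb X:\ d(x,y)\le\rho}(B_x\setminus B_y)^i\Big)\le5^q(44\kappa\rho\,m_x)^i.$$

*(c) If S3 holds and $y\in\mathbb A$, then*
$$\max\Big\{\frac{\mu(B_x\setminus B_y)}{m_x},\frac{\mu(B_y\setminus B_x)}{m_y}\Big\}\ge c\min\{1,d(x,y)\}.$$

### Large Deviations of Binomial Counts

We use three standard facts.

**F1** (Chernoff and Bernstein; see Boucheron *et al*., 2013). Let $J$ be a sum of independent Bernoulli variables with mean $\lambda$ and variance at most $\sigma^2$. For $0\le z\le1$ and $t>0$,
$$P(J\le(1-z)\lambda)\le e^{-\lambda h(z)},\quad P(J\ge2\lambda)\le e^{-\lambda/3},\quad P(J\le\lambda-t)\le e^{-t^2/(2\sigma^2+2t/3)}.$$

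**F2** (Kaas and Buhrman, 1980). If the mean of a binomial law is an integer, it is a median.

**F3** (Joag-Dev and Proschan, 1983). Let $(J_i)$ be a multinomial vector. If the functions $g_i\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_ig_i(J_i)\le\prod_i\mathbb Eg_i(J_i)$.

**Lemma 4.** *Let $J\sim\mathrm{Bin}(N,m)$ with $0<m\le1/2$ and $\lambda=Nm$. Let $k\in[0,\lambda]$ be an integer, $u=(\lambda-k)/\sqrt\lambda$ and $\pi=P(J\le k)$. For real $s\ge0$ and integer $i\ge0$:*

*(a) $\frac14e^{-2u^2}\le\pi\le e^{-u^2/2}$;*

*(b) $P(J\le k-s)\le\pi e^{-su/\sqrt\lambda}$;*

*(c) $\binom{k+i}{i}P(J=k+i)\le\pi(2\lambda)^i/i!$;*

*(d) if $16(u+1)/\sqrt\lambda\le\theta\le1$, then $P(J=k+i)\le2\theta\pi e^{\theta i/4}$.*

**Lemma 5.** *Let $B,B'$ have masses $m,m'\in(0,1/2]$, and let $k\in[0,Nm]$ and $k'\in[0,Nm']$ be integers. Let $E=\{\#B\le k\}$ and $E'=\{\#B'\le k'\}$ have probabilities $\pi$ and $\pi'$. Put $\omega=\mu(B\cap B')/m$ and $\omega'=\mu(B\cap B')/m'$. Then*
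$$P(E\cap E')\le3\,\pi^{\frac12+\frac{1-\omega}{104}}(\pi')^{\frac12+\frac{1-\omega'}{104}},\tag{3}$$
$$P(E\cap E')\le16\,\pi^{1-4\omega}(\pi')^{1-4\omega'}.\tag{4}$$

Lemmas 1–3 are proved in Appendix A, and Lemmas 4 and 5 in Appendix B.

## Proof of Main Theorems

We first show that a cell of the net costs little more than a single center.

**Lemma 6.** *Assume S2. Let $S\subset\mathbb A_j$ be a nonempty Borel set of $d$-diameter at most $\rho=\rho_j/(32\kappa)$, on which $k(x)\le\lambda_x$. Then $P(\bigcup_{x\in S}E_x)\le C^qe^{-j}$.*

*Proof.* Put $L=q+j$, so that $\rho L\le q$. By Lemma 3(a),
$$\mu(B_x\setminus B_y)\le m_x/4\quad\text{and hence}\quad m_x\le2m_y\qquad(x,y\in S).\tag{5}$$
In each of the two cases below we choose a center $x_0\in S$. We write $B,m,\lambda,k,\pi$ for the objects attached to $x_0$, and put $J=\#B$.

*Case 1: $\lambda_x\le1600L$ for some $x\in S$.* Choose $x_0$ to maximize $k(x)$ on $S$. By (5), $\lambda\rho\le3200q$.

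If $J=k+i$ and $E_x$ occurs, then at least $i$ sample points lie in $B\setminus B_x$. Given $J$, the points in $B$ are i.i.d. with law $\mu(\cdot\mid B)$. Lemmas 3(b) and 4(c) give
$$P\Big(\bigcup_{x\in S}E_x\Big)\le\pi+\sum_{i\ge1}P(J=k+i)\binom{k+i}{i}5^q(44\kappa\rho)^i\le5^qe^{88\kappa\lambda\rho}\pi\le C^qe^{-j}.$$

*Case 2: $\lambda_x>1600L$ for all $x\in S$.* Put $a_x=\lambda_x-k(x)$ and choose $x_0$ with $a:=a_{x_0}\le\inf_Sa_x+1/4$. Let
$$\theta=40\sqrt{L/\lambda}\le1,\qquad\text{so that}\qquad\theta^2\lambda\rho\le1600q.\tag{6}$$
Since $\pi>e^{-j-1}$, Lemma 4(a) gives $a^2/\lambda\le2L$. Thus $\theta$ satisfies the hypothesis of Lemma 4(d).

Define
$$F_x=\mathbb E[\#B_x\mid J]-\#B_x,\qquad D=\sup_{x\in S}F_x.$$
The conditional mean equals $\lambda_x+b_x(J-\lambda)$, where by (5)
$$b_x=1-\frac{\mu(B\setminus B_x)}m-\frac{\mu(B_x\setminus B)}{1-m}\in[1/2,1].$$
If $J=k+i$ with $i\ge1$ and $E_x$ occurs, it follows that
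$$D\ge a_x+b_x(i-a)\ge i/2-1/4.$$
We claim that
$$\mathbb E[e^{\theta D}\mid J]\le C^q\quad\text{on }\{J\le2\lambda\}.\tag{7}$$
Given (7), Markov's inequality, Lemma 4(d) and F1 finish the proof:
$$P\Big(\bigcup_{x\in S}E_x\Big)\le\pi+e^{-\lambda/3}+C^q\pi\sum_{i\ge1}\theta e^{-\theta i/4}\le C^qe^{-j}.$$

To prove (7), condition on the set of indices of the points in $B$, and assume $J\le2\lambda$. The sample points remain independent. The sum $\nu$ of their laws satisfies $\nu\le2N\mu$. Moreover $F_x=\nu(B_x)-\#B_x$ and $F_{x_0}=0$.

For $x,y\in S$, the difference $F_x-F_y$ is a sum of independent centered variables bounded by 2. By Lemma 3(a) and (5), its variance is at most $\nu(B_x\triangle B_y)\le C\lambda d(x,y)$. Hence
$$\log\mathbb Ee^{t(F_x-F_y)}\le Ct^2\lambda\,d(x,y)\qquad(0\le t\le8).\tag{8}$$

Choose $n\ge1$ with $\theta/2\le2^{-n}<\theta$, and put $r=\rho2^{-n}$. Let $S_0=\{x_0\}$. For $1\le i\le n$, let $S_i$ be a maximal $\rho2^{-i}$-separated subset of $(S,d)$. Lemma 2(a) gives $|S_i|\le2^{(i+3)q}$. Give each $y\in S_i$ a parent $y^-\in S_{i-1}$ within distance $\rho2^{1-i}$, and put
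$$\Delta_i=\max_{y\in S_i}(F_y-F_{y^-}),\qquad R_y=\max_{x\in S,\ d(x,y)\le r}\#(B_y\setminus B_x),\qquad R=\max_{y\in S_n}R_y.$$
When $d(x,y)\le r$, we have $F_x-F_y\le\nu(B_x\setminus B_y)+R_y$. Therefore
$$D\le\sum_{i=1}^n\Delta_i+R+C\lambda r,\qquad\text{and }\theta\lambda r\le1600q\text{ by (6)}.\tag{9}$$

Take $w_i=2^{-i/2}/5$ and $t_i=\theta/w_i$. Then $t_i\le5\sqrt{2\theta}<8$ for $i\le n$. By (6), (8) and a sum over $S_i$,
$$\log\mathbb Ee^{t_i\Delta_i}\le\log|S_i|+C\theta^2\lambda\rho\le Ciq.$$

Next, $\binom{R_y}{l}$ is at most the number of $l$-element subsamples contained in a single set $B_y\setminus B_x$ with $d(x,y)\le r$. By Lemma 3(b) and $\nu\le2N\mu$, this number has mean at most $5^q(C\lambda r)^l/l!$. So
$$\mathbb Ee^{t_nR_y}=\sum_{l\ge0}(e^{t_n}-1)^l\,\mathbb E\binom{R_y}{l}\le5^qe^{Ct_n\lambda r}.$$
Summing over $S_n$ gives $\log\mathbb Ee^{t_nR}\le Cnq+Ct_n\lambda r$.

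Since $w_1+\dots+w_n+w_n<1$, Hölder's inequality applied to (9) yields
$$\log\mathbb Ee^{\theta D}\le\sum_{i=1}^nCw_iiq+Cw_nnq+C\theta\lambda r\le Cq.$$
This proves (7). ∎

**Proof of Theorem 1.** If $k(x)>\lambda_x$ for some $x$, then $\pi_x\ge1/2$ by F2 and stochastic monotonicity. In that case $\mathcal P\ge1/2$ and $\Lambda\ge1$, and both bounds hold. So assume $k(x)\le\lambda_x$ on $\mathbb A\neq\emptyset$. Let $G_j\subset\mathbb A_j$ be a $\rho_j$-separated set, for the distance $d$, of the largest possible size $M(\mathbb A_j,\delta_j)$.

*Upper bound.* The sets $\mathbb A_j\cap\{d(y,\cdot)<\rho_j\}$ with $y\in G_j$ cover $\mathbb A_j$. By Lemma 2(a), each is a union of at most $C^q$ Borel sets of diameter at most $\rho_j/(32\kappa)$. Apply Lemma 6 to these sets and sum over $y$ and $j$.

*Lower bound.* Let $Z=\sum_j\sum_{x\in G_j}1_{E_x}$. Then $\Lambda/e\le\mathbb EZ\le\Lambda$ and
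$$\mathbb EZ^2\le2\sum_{j\le l}\ \sum_{x\in G_j}\ \sum_{y\in G_l}P(E_x\cap E_y).$$
Call a pair in this sum *near* if $y\in U_x$ and $d(x,y)<1/\rho_l$, and *far* otherwise. We apply Lemma 5 to $B_x$ and $B_y$.

For a far pair, $\omega,\omega'\le16\kappa\rho_l$ by Lemma 3(a). Also $\pi_x,\pi_y>e^{-l-1}$ and $\rho_l(l+1)\le q$. So (4) gives $P(E_x\cap E_y)\le C^q\pi_x\pi_y$, and the far pairs contribute at most $C^q\Lambda^2$.

For a near pair, write $d=d(x,y)$. Inequality (3) and Lemma 3(c) give, with a fixed $c_1=c_1(\kappa)\in(0,1/4]$,
$$P(E_x\cap E_y)\le3e^{-j}e^{-(l-j)/2-c_1j\min\{1,d\}}\le3e^{q-j}e^{-(l-j)/4}e^{-c_1(q+l)\min\{1,d\}}.$$
Put $n=\lfloor d/\rho_l\rfloor$. As the pair is near, $n<\rho_l^{-2}$, and therefore
$$(q+l)\min\{1,d\}=q\min\{1/\rho_l,\ d/\rho_l\}\ge q\sqrt n.$$
For given $x$, $l$ and $n$, Lemma 2(a) leaves at most $(4n+5)^q$ choices of $y$. Furthermore,
$$\sum_{n\ge0}\big((4n+5)e^{-c_1\sqrt n}\big)^q\le\Big(\sum_{n\ge0}(4n+5)e^{-c_1\sqrt n}\Big)^q=C^q.$$
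Summing over $l\ge j$, then over $x$ and $j$, shows that the near pairs contribute at most $C^q\Lambda$.

Thus $\mathbb EZ^2\le C^q(\Lambda+\Lambda^2)$, and
$$\mathcal P\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge C^{-q}\min\{1,\Lambda\}.\qquad∎$$

For the remaining theorems we estimate $\Lambda$ by volumes. The function
$$f(\ell)=e^{-\ell}\Big(\frac{q+\ell}{\sqrt q}\Big)^q$$
decreases on $[0,\infty)$, and $e^{-j}\delta_j^{-q}=f(j)\varepsilon^{-q}$. Since $(1+t/q)^q\le2^qe^{t/2}$,
$$f(\ell+t)\le2^qe^{-t/2}f(\ell)\qquad(\ell,t\ge0).\tag{10}$$
If $\pi_x\le e^{-\ell}$ on $\mathbb A$, only levels $j\ge\lfloor\ell\rfloor$ occur. If $\pi_x\ge e^{-\ell}$ on $\mathbb A$, only levels $j\le\ell$ occur. Lemma 2(b), (10) and $f(\lfloor\ell\rfloor)\le ef(\ell)$ now give
$$\sup_{\mathbb A}\pi_x\le e^{-\ell}\ \Longrightarrow\ \Lambda\le C^q\frac{V(\mathbb X)}{V_q\varepsilon^q}f(\ell),\tag{11}$$
$$\inf_{\mathbb A}\pi_x\ge e^{-\ell}\ \Longrightarrow\ \Lambda\ge\frac{V(\mathbb A)}{2V_q\varepsilon^q}f(\ell).\tag{12}$$

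**Proof of Theorem 2.** The stated value of $m$ is admissible by Lemma 1(b).

Independently keep each sample point $X_n\in\mathbb X$ with probability $p_{\min}/p_\mu(X_n)$, and discard it otherwise. This can only lower the counts. The new density is the constant $p_{\min}$, and each $B_x$ with $x\in\mathbb X_\varepsilon$ now has mass in $[m,1/2]$. So S2 holds on $\mathbb A=\mathbb X_\varepsilon$ with $\kappa=1$.

Let $k=\lfloor(1-z)\lambda\rfloor$ and $e^{-\ell}=P(\mathrm{Bin}(N,m)\le k)$. Then $\pi_x\le e^{-\ell}$ for all $x$. Since $z\lambda\le\lambda-k\le\min\{z\lambda+1,\lambda\}$, Lemma 4(a) gives
$$z^2\lambda/2\le\ell\le4z^2\lambda+6.$$
Thus $q+\ell$ is within a factor 7 of $q+z^2\lambda$. Now (2) follows from Theorem 1, (11) and $V(\mathbb X)\le1/p_{\min}$.

In the uniform case, S3 holds with $\kappa=1$, $\pi_x\equiv e^{-\ell}$ and $V(\mathbb X)=1/p_{\min}$. The lower bound follows from Theorem 1 and (12). ∎

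**Proof of Theorem 3.** By Note 4, $W\ge2$, so $H>0$. Since $H\le\ell_*\le2H$,
$$Wf(\ell_*)=\Big(\frac{q+\ell_*}{q+H}\Big)^q\in[1,2^q].$$
Part (a) follows from Theorem 1, (10) and (11).

In part (b), necessarily $t\le\ell_*$. Lemma 2(b), applied at radius $4\varepsilon$, gives $n\ge W/(2\cdot4^q)$ points $y_i$ at mutual distances at least $4\varepsilon$. Let $Q_i$ be the event that no $E_x$ with $x\in B_{y_i}$ occurs. Apply Theorem 1 and (12) to the set of centers $B_{y_i}$, and then use (10):
$$1-P(Q_i)\ge C^{-q}\min\{1,f(\ell_*-t)\}\ge C^{-q}\min\{1,e^{t/2}/W\}.$$

The event $Q_i$ depends only on the sample points in the open $2\varepsilon$-ball about $y_i$, and these balls are disjoint. Given the counts in these balls, the $Q_i$ are independent. The conditional probability of $Q_i$ is a nondecreasing function of the $i$-th count. By F3,
$$1-\mathcal P\le\prod_{i=1}^nP(Q_i)\le\exp\big(-C^{-q}\min\{W,e^{t/2}\}\big).\qquad∎$$

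## Conclusion

Up to a factor $C^q$, the probability that some neighborhood is underpopulated is determined by pointwise binomial probabilities and by packing numbers at the scales $\varepsilon\sqrt q/(q+j)$. This gives the correct exponent and prefactor in (1), for all sample sizes and dimensions.

We have not optimized $C$. For fixed dimension, fixed threshold and uniform density, the limit laws of Janson (1986) and Penrose and Yang (2025) remain more precise when the probability is of order one. Overpopulated neighborhoods and radii above $\tau/(8\sqrt q)$ are not treated here.

## Appendix A. Proofs of the Geometric Lemmas

**Proof of Lemma 1.** (a) Letting $y\to x$ in M2 shows that the second fundamental form has norm at most $1/\tau$. The derivative of $\Pi$ along a unit tangent vector $v$ is symmetric, exchanges the tangent and normal spaces, and acts on the tangent space as $II(v,\cdot)$. Its norm is therefore at most $1/\tau$.

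Starting from $y$, follow the unit vector field $w\mapsto-\Pi_w(w-x)/|\Pi_w(w-x)|$. By M2 at $w$, the distance to $x$ decreases at rate at least $\sqrt{1-\eta^2/4}\ge1/2$. The path stays in $\{w\in\mathbb X:|w-x|\le|y-x|\}$, which is compact because $x\in\mathbb X_\varepsilon$. So it reaches $x$ within length $2|y-x|$, which proves (a).

(b) The bounds on $\varphi$ and $t$ follow from M2. For $y,y'\in B_x$, M2 at $y$ and part (a) give
$$|(I-\Pi_x)(y'-y)|\le3\eta|y'-y|.$$
Thus $y\mapsto\Pi_x(y-x)$ is injective on $B_x$, and by (a) it is a local diffeomorphism. So $B_x$ is the graph of a $C^1$ map $\varphi$ over an open set $\Omega\subset T_x$ containing 0. By (a), $\|D\varphi\|\le3\eta$, and the volume element $\mathcal J$ of the graph lies in $[1,(1-4\eta^2)^{-q/2}]$.

Along a ray $t\xi$ we have $r\,dr/dt=t+\langle\varphi,D\varphi\,\xi\rangle$, so $|dr/dt-1|\le2\eta^2$. Consider a component of $\{t>0:t\xi\in\Omega\}$. If $r$ has a limit below $\varepsilon$ at an endpoint $t_0$, compactness gives $t_0\xi\in\Omega$, which forces $t_0=0$. Since $r$ is increasing, there is exactly one component, and $r$ maps it onto $(0,\varepsilon)$. This proves bijectivity.

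In polar coordinates the image measure has density $\mathcal J\,(t/r)^{q-1}(dr/dt)^{-1}$. The bounds above and $\eta\le1/8$ place it between $e^{-5q\eta^2}$ and $e^{5q\eta^2}$. ∎

**Proof of Lemma 2.** (a) Let $y,y'\in U_x$. Then $|y-y'|<4\varepsilon$. Lemma 1(a), applied at a common point of $B_x$ and $B_y$, gives $\|\Pi_y-\Pi_x\|\le4\eta$. With M2 at $y$, this yields
$$|(I-\Pi_x)(y-y')|\le6\eta|y-y'|\le\tfrac34|y-y'|.$$
So $\Pi_x$ shrinks distances in $U_x$ by a factor of at most 2. Comparing volumes of balls in $T_x$ gives the bound.

(b) For a $\delta$-separated set of largest size, the $\delta$-balls cover $A$ and the $\delta/2$-balls are disjoint. Apply Lemma 1(b) at these two radii. ∎

**Proof of Lemma 3.** Let $Y$ have law $\mu(\cdot\mid B_x)$. Use the coordinates of Lemma 1, and put
$$s=q(1-r/\varepsilon),\qquad\zeta=\sqrt q\,\xi.$$
Let $P_0$ be the law under which $r\xi$ is uniform in the ball. By Lemma 1(b), the law of $Y$ has density between $p_\mu/(2\bar p_x)$ and $2\kappa$ with respect to $P_0$.

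Under $P_0$, the variables $s$ and $\zeta$ are independent. The density of $s$ is $(1-s/q)^{q-1}\le1$, and $P_0(s>\sigma)\le e^{-\sigma}$. For a unit vector $v\in T_x$, the variable $\langle\zeta,v\rangle$ is symmetric with variance 1, and its even moments are at most the Gaussian ones. In particular $\mathbb E_0e^{|\langle\zeta,v\rangle|}\le2\sqrt e$.

For $y\in\mathbb X$, put $d=d(x,y)$ and $b=-\sqrt q\,\Pi_x(y-x)/\varepsilon$, so that $|b|\le d$. By M2, $q\varepsilon^{-2}|\langle\varphi,y-x\rangle|\le\eta^2d^2/4$. Expanding $|Y-y|^2$ therefore gives
$$Y\notin B_y\iff\frac{1+r/\varepsilon}2\,s\le\frac t\varepsilon\langle\zeta,b\rangle+\vartheta d^2,\tag{13}$$
where $\vartheta=\vartheta(Y,y)\in[1/4,1]$.

(a) By (13), $Y\notin B_y$ implies $s\le2|\langle\zeta,b\rangle|+2d^2$. For $d\le1$ this has $P_0$-probability at most $4d$. Likewise, $Y\in B_y$ implies $s+|\langle\zeta,b\rangle|>d^2/4$. For $d\ge1$, Markov's inequality bounds its $P_0$-probability by $4(1+d)/d^2\le8/d$. Multiply both bounds by $2\kappa$. In the remaining ranges of $d$ the claims are trivial.

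(b) Take $i$ independent points with coordinates $(s_l,\zeta_l)$, and put $K_v=\sum_l|\langle\zeta_l,v\rangle|$. Fix a $1/2$-net $\mathcal N$ of the unit sphere of $T_x$ with at most $5^q$ points. Since $K_v$ is a seminorm in $v$, we have $\sup_{|v|=1}K_v\le2\max_{\mathcal N}K_v$.

If all $i$ points lie outside one $B_y$ with $d\le\rho$, then summing the bounds $s_l\le2|\langle\zeta_l,b\rangle|+2\rho$ gives
$$\sum_ls_l\le4\rho\max_{v\in\mathcal N}(K_v+i/2).$$
The $s_l$ have joint density at most 1, and the simplex $\{s_l\ge0,\ \sum s_l\le A\}$ has volume $A^i/i!$. So the $P_0^{\otimes i}$-probability of this event is at most
$$(4\rho)^i\sum_{v\in\mathcal N}\mathbb E_0\frac{(K_v+i/2)^i}{i!}\le(4\rho)^i\sum_{v\in\mathcal N}\mathbb E_0e^{K_v+i/2}\le5^q(8e\rho)^i.$$
Multiply by $(2\kappa m_x)^i$ and use $16e<44$.

(c) We may assume that $x\neq y$ and $B_x\cap B_y\ne\emptyset$. Let $n=n_x$. The bound in S3 holds with this $n$ on the caps of both balls. Also $|(I-\Pi_x)n|$ and $|(I-\Pi_y)n|$ are at most $4\eta\le1/2$. We use only these properties, which are symmetric in $x$ and $y$. So we may assume $\langle y-x,n\rangle\le0$.

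Put $n'=\Pi_xn$. Since $|y-x|<2\varepsilon$, M2 gives
$$|b|\ge0.99d,\qquad|n'|\ge\sqrt3/2,\qquad\langle b,n'\rangle\ge-\eta d/2\ge-d/16.$$
Hence the angle between $b$ and $n'$ is less than $120^\circ$. We claim that
$$P_0\big(\langle\zeta,b\rangle\ge|b|/4,\ \langle\zeta,n'\rangle\ge|n'|/4\big)\ge1/96.\tag{14}$$

For $q=1$ the probability is $1/2$. For $q\ge2$, let $\zeta'$ be the projection of $\zeta$ onto a plane containing $b$ and $n'$. It is rotation invariant, with $\mathbb E_0|\zeta'|^2=2$ and $\mathbb E_0|\zeta'|^4\le8$. The Paley–Zygmund inequality gives $P_0(|\zeta'|\ge1)\ge1/8$. The directions within $75^\circ$ of both vectors fill an arc of at least $30^\circ$, and $\cos75^\circ>1/4$. This proves (14).

Suppose the event in (14) occurs and $s\le\min\{1,d\}/16$. Then $t/\varepsilon\ge0.93$, so $Y\notin B_y$ by (13). Moreover,
$$\langle Y-x,n\rangle\ge\frac{0.93\,\varepsilon}{\sqrt q}\cdot\frac{\sqrt3}8-\frac{\eta\varepsilon}4\ge\frac\varepsilon{8\sqrt q}.$$
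So $Y$ lies in the cap, where its density with respect to $P_0$ is at least $1/(2\kappa)$. Therefore
$$\frac{\mu(B_x\setminus B_y)}{m_x}\ge\frac1{2\kappa}\cdot\frac1{96}\cdot\frac{\min\{1,d\}}{32}.\qquad∎$$

**The interior centers in Note 3.** Suppose that $\exp_x$ is defined and continuous on the open $\varepsilon$-ball of $T_x$, as in Yanovich (2016). A unit-speed geodesic $\gamma$ from $x$ has normal acceleration of size at most $1/\tau$, and $\|\Pi_{\gamma(s)}-\Pi_x\|\le s/\tau$. Integrating $|\Pi_x\gamma''(s)|\le s/\tau^2$ twice gives
$$|\Pi_x(\exp_xv-x)-v|\le|v|^3/(6\tau^2).$$

Let $R<\varepsilon$, and let $y\in\mathbb X$ satisfy $|y-x|\le(1-\eta^2/6)R$. Brouwer's theorem gives $v$ with $|v|\le R$ such that $y'=\exp_xv$ satisfies $\Pi_x(y-y')=0$. By M2 at $y'$, we get $|y-y'|\le2\eta|y-y'|$, so $y=y'$. All such $y$ thus lie in a compact subset of $\mathbb X$. Letting $R\to\varepsilon$ gives $\operatorname{dist}(x,\partial\mathbb X)\ge(1-\eta^2/6)\varepsilon$.

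## Appendix B. Proofs of the Probabilistic Lemmas

We use the following change of measure twice. Let $\mathbb E_\alpha$ denote expectation under $\mathrm{Bin}(N,\alpha)$, with $0<\alpha\le1/2$. The likelihood ratio of $\mathrm{Bin}(N,\beta)$ to this law has second moment
$$\Big(1+\frac{(\beta-\alpha)^2}{\alpha(1-\alpha)}\Big)^N.$$
By the Cauchy–Schwarz inequality, for $g\ge0$,
$$\mathbb E_\beta g\le(\mathbb E_\alpha g^2)^{1/2}\exp\big(N(\beta-\alpha)^2/\alpha\big).\tag{15}$$

**Proof of Lemma 4.** (a) The upper bound follows from F1. For the lower bound, apply (15) with $\alpha=m$, $\beta=k/N$ and $g=1_{[0,k]}$. The left side is at least $1/2$ by F2.

(b) For $1\le j\le k$,
$$\frac{P(J=j-1)}{P(J=j)}=\frac{j(1-m)}{(N-j+1)m}\le\frac k\lambda\le e^{-u/\sqrt\lambda}.$$
Apply this $\lceil s\rceil$ times and sum.

(c) The left side equals $P(J=k)\binom{N-k}{i}\big(m/(1-m)\big)^i$.

(d) For $j\ge k-1/\theta$ we have $\lambda-j\le(u+1)\sqrt\lambda\le\theta\lambda/16$. Hence $j\ge15\lambda/16$, and
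$$\frac{P(J=j+1)}{P(J=j)}\le1+\frac{\lambda-j}{j(1-m)}\le e^{\theta/4}.$$
This gives $P(J=k+i)\le e^{\theta i/4}P(J=k)$. It also shows that each of the at least $1/\theta$ integers in $[k-1/\theta,k]$ has probability at least $e^{-1/4}P(J=k)$. So $P(J=k)\le2\theta\pi$. ∎

**Proof of Lemma 5.** Let $T=\#(B\cap B')$, $J=\#B$ and $\lambda=Nm$. Put
$$\gamma=1-\omega,\qquad m_1=\frac{\gamma m}{1-\omega m}\le2\gamma m,\qquad g(t)=P\big(t+\mathrm{Bin}(N-t,m_1)\le k\big).$$
Then $g$ is nonincreasing and $P(E\mid T)=g(T)$. Define $g'$ in the same way for $E'$, and write $\|g\|^2=\mathbb Eg(T)^2$. Applying F3 conditionally on $T$ gives
$$P(E\cap E')\le\mathbb E\,g(T)g'(T)\le\|g\|\,\|g'\|.$$
It remains to bound $\|g\|$ in two ways.

*Proof of (3).* Let $\tilde J$ be a conditionally independent copy of $J$ given $T$, so that $\|g\|^2=P(J\le k,\ \tilde J\le k)$. Given $J=j$, the variable $\tilde J$ is distributed as the sum of independent $\mathrm{Bin}(j,\omega+\gamma m_1)$ and $\mathrm{Bin}(N-j,m_1)$ variables. For $j\le k$, its variance is at most $3\gamma\lambda$, and its mean is
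$$\lambda-\omega(1-m_1)(\lambda-j)\ge\lambda-\omega(\lambda-j).$$

Put $a=\lambda-k=u\sqrt\lambda$. If $k-\gamma a/2<j\le k$, this mean is at least $k+\gamma a/2$. Bernstein's inequality and $a\le\lambda$ then give
$$P(\tilde J\le k\mid J=j)\le e^{-\gamma u^2/26}.$$
By Lemma 4(b), $P(J\le k-\gamma a/2)\le\pi e^{-\gamma u^2/2}$. With Lemma 4(a), we obtain
$$\|g\|^2\le2\pi e^{-\gamma u^2/26}\le2\pi(4\pi)^{\gamma/52}\le3\pi^{1+\gamma/52}.$$
The same bound for $g'$ gives (3).

*Proof of (4).* We show that $\|g\|\le4\pi^{1-4\omega}$. This is trivial for $\omega=0$ and for $\omega\ge1/4$, so let $0<\omega<1/4$.

The function $G(j)=\mathbb E[g(T)\mid J=j]=\mathbb Eg(\mathrm{Bin}(j,\omega))$ is nonincreasing. By F2, and then (15) with $\alpha=\omega m$,
$$G(j)\le2\,\mathbb E_{j/N}G=2\,\mathbb E_{\omega j/N}\,g\le2\|g\|e^{\omega(\lambda-j)^2/\lambda}.$$
Let $Z=(\lambda-J)_+/\sqrt\lambda$. By F1, $P(Z>t)\le e^{-t^2/2}$, so $\mathbb Ee^{Z^2/4}\le2$. Hölder's inequality now gives
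$$\|g\|^2=\mathbb E[G(J)1_E]\le2\|g\|\,\mathbb E[e^{\omega Z^2}1_E]\le2\|g\|\,2^{4\omega}\pi^{1-4\omega}.$$
Divide by $\|g\|$, and combine with the same bound for $g'$. ∎
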